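# Regret Limit Laws for Offline Policy Learning When Overlap Vanishes on the Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper derives the limiting behavior of the cross-fitted AIPW empirical welfare rule at a fixed law whose propensity score and treatment contrast vanish on the same hyperplane. Contrasts below $h$ have mass of order $h^\alpha$, and the propensity at contrast $h$ is of order $h^\beta$. Such laws belong to the joint margin–overlap class of CausalSmith [2026], whose lower-bound exponent is $r_\star=(1+\alpha)/(2+\alpha+\beta)$.

For linear rules in any dimension, and under stated conditions on clipping and nuisance estimates, there are three regimes. If $\beta<\alpha$, regret has exact order $n^{-r_\star}$ in probability. If $\beta>\alpha$, the rule is superefficient: it is held near the boundary by noise, and its limit law does not involve the treatment effect. If $\beta=\alpha$, regret has no deterministic order, because its exponent converges to a nondegenerate random variable. For unclipped threshold rules,
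$$-\frac{\log R(\widehat\theta)}{\log n}\ \Rightarrow\ \frac12+\frac{1-|\cos\pi U|}{2\alpha},\qquad U\sim\mathrm{Uniform}[0,1].$$
The paper also finds the limiting probability that a nearby zero of the propensity pulls a threshold rule away from the optimal threshold.

## 1 Introduction

Empirical welfare maximization selects the treatment rule with the largest estimated value [Kitagawa and Tetenov, 2018, Athey and Wager, 2021]. Under strict overlap its sampling distribution is understood. When the contrast crosses zero linearly, the estimated boundary converges at rate $n^{-1/3}$ and regret has order $n^{-2/3}$ [Kim and Pollard, 1990, Crippa, 2024].

CausalSmith [2026] introduces a class $\mathcal P_{\alpha,\gamma}$ in which overlap may fail where the contrast is small. Its minimax lower bound uses a block with contrast $h_n$, mass $h_n^\alpha$, and propensity $h_n^\beta$. That block changes with $n$. This paper asks what the empirical welfare rule does at a *single* law that has the same calibration at every scale.

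One might expect regret of order $n^{-r_\star}$, worsening steadily as overlap weakens. This is correct only when $r_\star>1/2$. With $q_n$ denoting the clipping level, the results are as follows.

| Regime | Behavior of regret | Result |
|---|---|---|
| $\beta<\alpha$ | exact order $n^{-r_\star}$ | Theorem 1 |
| $\beta=\alpha$ | random exponent, supported on an interval | Theorem 2 |
| $\beta>\alpha$ and $n^{-\beta/(\alpha+\beta)}\ll q_n\ll n^{-\beta/(2+\alpha+\beta)}$ | exact order $q_n^{(1+\alpha)/\beta}=o(n^{-r_\star})$ | Theorem 3 |
| $\beta>\alpha$, unclipped threshold rules | $O_p(n^{-(1+\alpha)/(\alpha+\beta)})$ | Proposition 2 |

For example, take $\alpha=1$ and the unclipped threshold rule. Its regret exponent in a randomized trial is $2/3$. The exponent is about $0.51$ at $\beta=0.9$ and exceeds $0.95$ at $\beta=1.1$. At $\beta=1$ it is random on $[1/2,1]$, and it exceeds $2/3$ with limiting probability $(2/\pi)\arcsin(2/3)\approx0.46$.

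The cause is the location of the noise. At distance $t$ from the boundary, the score has variance of order $|t|^{-\beta/\alpha}$. When $\beta=\alpha$, each dyadic range of distances contributes the same variance, so the criterion behaves like Brownian motion in $\log|t|$. When $\beta>\alpha$, almost all the variance lies in a thin layer around the zero of the propensity, and the criterion peaks inside that layer. The rule is then accurate only because the layer contains the optimal boundary. Theorem 4 quantifies the loss when it does not.

The main technical step arises in dimension two and higher. The limiting criterion for $\beta>\alpha$ has no drift, so the usual curvature argument cannot make its maximizer finite. Lemma 2 proves finiteness by a different route.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 gives the limit laws, Section 5 displaces the boundary, and Section 6 discusses scope. All proofs are in the appendices.

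## 2 Related Literature

Three lines of work are relevant. The first is cube-root asymptotics. Kim and Pollard [1990] supply the general theory. Crippa [2024] derives the regret distribution of threshold rules, and Cheng and Yang [2024] treat linear rules with AIPW scores. Luedtke and Chambaz [2017] show that fixed-law regret can be smaller than minimax regret. Theorem 1 follows the Kim–Pollard method, in which noise is balanced against curvature. That balance does not determine the maximizer in Theorems 2 and 3.

The second is estimation of average effects under weak overlap. Khan and Tamer [2010], Ma and Wang [2020], and Dorn [2025] study the transition at which inverse-propensity weights lose their second moment. This is the transition $\beta=\alpha$ here, and the lower clipping limit in Theorem 3 is the heavy-trimming condition of Ma and Wang. Crossing the transition slows the estimation of an average. It speeds up the maximizer studied here.

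The third is policy learning with poor overlap. It is well known that high-variance value estimates can mislead policy selection, and this motivates penalization, pessimism, and clipping [Swaminathan and Joachims, 2015, Jin et al., 2022, Liu et al., 2026]. These papers and CausalSmith [2026] give risk bounds. I know of no earlier limit law for the selected rule when overlap vanishes on the decision boundary.

Table 1: Closest earlier results

| Reference | Target | Overlap | Conclusion |
|---|---|---|---|
| Crippa [2024] | Threshold rule | Strict | Cube-root limit, regret $n^{-2/3}$ |
| Ma and Wang [2020] | Weighted average | Regularly varying tail | Gaussian or infinitely divisible limit |
| CausalSmith [2026] | Worst-case regret | Joint decay | Lower bound and conditional upper bound |
| This paper | Linear rule | Vanishing on the boundary | Three limit laws |

The arcsine law used below is due to Lévy [1939]. Passing to logarithmic time is a classical device [Darling and Erdős, 1956]. The pairing of a pointwise gain with a nearby loss resembles the Hodges phenomenon [Le Cam, 1953].

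## 3 Setup and Assumptions

The observations $O_i=(X_i,A_i,Y_i)$ are i.i.d. from $P$, with $A\in\{0,1\}$ and $|Y|\le1$. Their empirical measure is $\mathbb P_n$. Write
$$e(x)=P(A=1\mid X=x),\qquad \mu_a(x)=E[Y\mid A=a,X=x],\qquad \tau=\mu_1-\mu_0 .$$

The covariate is $X=(T,Z)\in\mathbb R\times\mathcal Z$. Here $\mathcal Z=\{1\}\times\mathcal C$, the set $\mathcal C\subset\mathbb R^{d-1}$ is compact and convex with nonempty interior, and $dz$ is Lebesgue measure on it. The policies are the linear rules
$$\pi_\theta(t,z)=\mathbf 1\{t\ge\theta^\top z\},\qquad\theta\in\mathbb R^d .$$
For $d=1$, the set $\mathcal Z$ is one point of unit mass and these are threshold rules.

Put $\|\theta\|=\max_{z\in\mathcal Z}|\theta^\top z|$ and $\mathbb S=\{\omega:\|\omega\|=1\}$. Let $\chi_\theta=\pi_\theta-\pi_0$ and $D_\theta=\{\chi_\theta\ne0\}$, so that $D_\theta\subset\{|t|\le\|\theta\|\}$.

**Assumption 1** (Power-law boundary). *The covariate has a density $f$. There are $\nu,\kappa>0$ such that, on the strip $|t|\le1$,*
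$$\tau(t,z)=b(t,z)\operatorname{sgn}(t)|t|^\nu,\qquad e(t,z)=c(t,z)|t|^\kappa,$$
*with $f,b,c$ continuous and positive there. For some $\underline c>0$, we have $e\le1-\underline c$ everywhere, and $e\ge\underline c$ and $\operatorname{sgn}(t)\tau\ge\underline c$ off the strip.*

The oracle rule is therefore $\pi_0$, and the regret of $\pi_\theta$ is $R(\theta)=-P[\tau\chi_\theta]=P[|\tau|\mathbf 1_{D_\theta}]$. Write $f_0(z)=f(0,z)$, and define $b_0$ and $c_0$ in the same way. Set
$$\alpha=\frac1\nu,\qquad\beta=\frac\kappa\nu,\qquad\gamma=\kappa(1+\alpha),\qquad Q(h)=\frac1{1+\nu}\int f_0b_0\,|h^\top z|^{1+\nu}dz .$$
Then $\beta=\alpha\gamma/(1+\alpha)$, as in CausalSmith [2026], and $r_\star=(1+\nu)/(1+2\nu+\kappa)$. The three regimes are $\kappa<1$, $\kappa=1$, and $\kappa>1$.

**Proposition 1** (Membership and regret geometry). *Under Assumption 1, for each $c_o>0$ there are $C_m,C_o$ such that*
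$$P\{|\tau|\le u\}\le C_mu^\alpha,\qquad P\{\min(e,1-e)\le p,\ |\tau|\le u\}\le C_ou^\alpha p^{1/\gamma}$$
*for all $u>0$ and $0<p\le c_ou^\gamma$. Hence $P\in\mathcal P_{\alpha,\gamma}$. Moreover, $R(\theta)\asymp\min(\|\theta\|,1)^{1+\nu}$, and $R(\theta)/Q(\theta)\to1$ as $\theta\to0$.*

The estimator is the rule of CausalSmith [2026, Definitions 8–10], with the unclipped case also allowed.

**Definition 1** (Empirical welfare rule). *Split the sample into a fixed number of balanced folds. On each fold use estimates $\widehat e,\widehat\mu_0,\widehat\mu_1$ that are independent of that fold, with $|\widehat\mu_a|\le1$. For deterministic $q_n\in[0,1/2]$, put $\widehat e_q=\min\{1-q_n,\widehat e\vee q_n\}$ and*
$$\Gamma=\widehat\mu_1-\widehat\mu_0+\frac{A(Y-\widehat\mu_1)}{\widehat e_q}-\frac{(1-A)(Y-\widehat\mu_0)}{1-\widehat e_q},\qquad\widehat V(\theta)=\frac1n\sum_{i=1}^n\Gamma_i\pi_\theta(X_i).$$
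*The estimator $\widehat\theta$ is any measurable choice with $\widehat V(\widehat\theta)\ge\sup_\theta\widehat V(\theta)-1/n$.*

**Definition 2** (Scales). *Let*
$$a_n=n^{-1/(1+2\nu+\kappa)},\qquad\ell_n=q_n^{1/\kappa}\vee n^{-1/(1+\kappa)},\qquad ns_n^2=\begin{cases}a_n^{1-\kappa},&\kappa<1,\\ \log n,&\kappa=1,\\ \ell_n^{1-\kappa},&\kappa>1.\end{cases}$$

Signal and local noise balance at distance $a_n$ from the boundary, since $a_n^{1+\nu}=(a_n^{1-\kappa}/n)^{1/2}=n^{-r_\star}$. Well inside distance $\ell_n$, either the weights are clipped or there are almost no treated units. The scale $s_n$ measures the relevant fluctuations of $\widehat V$.

**Assumption 2** (Light clipping). *The clipping level satisfies $q_n=o(a_n^\kappa)$.*

Equivalently, $\ell_n=o(a_n)$. The level $a_n^\kappa$ is the weak-arm propensity $h_n^\beta$ of the two-point witness in CausalSmith [2026].

**Assumption 3** (Nuisance estimates). *There is a fixed function $\bar\mu$ with $|\bar\mu|\le1$ such that $v(x)=E[(Y-\bar\mu(x))^2\mid A=1,X=x]$ is continuous and positive on the strip. On each fold,*
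$$\Big\|\frac{e\vee q_n}{\widehat e_q}-1\Big\|_\infty+\|\widehat\mu_1-\bar\mu\|_\infty=o_p(1),\qquad P|\delta|=o_p(s_n),$$
*where the norms are essential suprema and*
$$\delta=(\widehat e_q-e)\Big\{\frac{\widehat\mu_1-\mu_1}{\widehat e_q}+\frac{\widehat\mu_0-\mu_0}{1-\widehat e_q}\Big\}.$$

Given the estimates, $E[\Gamma\mid X]=\tau+\delta$ [CausalSmith, 2026, Lemma 12]. The convergence requirements can be checked in two standard cases.

- **Known propensity, no clipping.** Here $\delta=0$, and $\bar\mu$ need not equal $\mu_1$. Taking $\widehat\mu_a=0$ gives the inverse-propensity rule of Kitagawa and Tetenov [2018].
- **Estimated propensity, with clipping.** Suppose $\varepsilon_n=\|\widehat e-e\|_\infty=o_p(q_n)$ and $\Delta_n=\max_a\|\widehat\mu_a-\mu_a\|_\infty=o_p(1)$. Since $|\widehat e_q-e|\le\varepsilon_n+q_n\mathbf 1\{e<q_n\}$ for large $n$, it suffices that
$$\Delta_n\big\{q_n^{1/\kappa}+\varepsilon_nP[1/(e\vee q_n)]\big\}=o_p(s_n).$$
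For $\kappa>1$, this follows from $\Delta_n=o_p\{(n\ell_n^{1+\kappa})^{-1/2}\}$. If $n\ell_n^{1+\kappa}=\log n$, a logarithmic rate for the outcome regressions is enough.

## 4 Limit Laws on the Decision Boundary

Assumptions 1–3 hold throughout this section. Put $v_0(z)=v(0,z)$ and $w=f_0v_0/c_0$. White noise with control measure $m$ means the centered Gaussian process $W$ with $\operatorname{Cov}\{W(D),W(D')\}=m(D\cap D')$.

The first lemma shows that only the noise from the rare arm matters. Define
$$\xi_n=\frac{A\{Y-\bar\mu(X)\}}{e(X)\vee q_n},\qquad G_n(\theta)=(\mathbb P_n-P)[\xi_n\chi_\theta].$$

**Lemma 1** (Reduction to rare-arm noise). *We have $R(\widehat\theta)=O_p(s_n)$ and, uniformly in $\theta$,*
$$\widehat V(\theta)-\widehat V(0)=G_n(\theta)-R(\theta)+o_p(1)\{s_n+R(\theta)\}.\tag{1}$$
*If $\kappa\ge1$, the remainder is uniformly $o_p(s_n)$, and*
$$G_n(\widehat\theta)\ge\sup_{\|\theta\|\le a_n}G_n(\theta)-o_p(s_n).\tag{2}$$

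Below the transition, the lower-bound calibration gives the actual order of regret.

**Theorem 1** (Subcritical limit). *Let $\kappa<1$, and let $W_-$ be white noise with control measure $w(z)|t|^{-\kappa}dt\,dz$. Almost surely, $W_-(D_h)-Q(h)$ has a unique maximizer $h_-$, and $h_-\ne0$. Moreover,*
$$\widehat\theta/a_n\Rightarrow h_-,\qquad n^{r_\star}R(\widehat\theta)\Rightarrow Q(h_-).$$

At the transition, the quantity that converges is the exponent of regret.

**Theorem 2** (Random regret exponent). *Let $\kappa=1$, and suppose $(1+\nu)\log(1/\ell_n)/\log n\to\bar r>1/2$. Let $\mathbb H$ be the continuous centered Gaussian process with*
$$\operatorname{Cov}\{\mathbb H(u,\omega),\mathbb H(u',\omega')\}=\frac{\{\bar r-\max(u,u')\}_+}{1+\nu}\int w(z)\,\mathbf 1\{(\omega^\top z)(\omega'^\top z)>0\}\,dz.\tag{3}$$
*Almost surely, $u\mapsto\max_{\omega\in\mathbb S}\mathbb H(u,\omega)$ has a unique maximizer $\Xi$ on $[1/2,\bar r]$, and*
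$$-\frac{\log R(\widehat\theta)}{\log n}\Rightarrow\Xi .$$
*The law of $\Xi$ has support $[1/2,\bar r]$. For $d=1$, it is the law of $\bar r-(\bar r-\tfrac12)|\cos\pi U|$, with $U$ uniform on $[0,1]$.*

Without clipping, $\bar r=(1+\alpha)/(2\alpha)$, which gives the formula in the abstract. Because $\Xi$ is nondegenerate, no deterministic rescaling keeps $R(\widehat\theta)$ bounded away from both zero and infinity in probability.

Above the transition, let $W_+$ be white noise with the finite control measure
$$m(dt,dz)=f_0(z)v_0(z)\,\psi\big(c_0(z)|t|^\kappa\big)\,dt\,dz,\qquad\psi(y)=\min(y,1/y).$$
Compactify $\mathbb R^d$ to a closed ball $\overline{\mathbb R^d}$ by adding a point $\infty\omega$ for each $\omega\in\mathbb S$. Set $D_{\infty\omega}=\{t\,\omega^\top z>0\}$.

**Lemma 2** (No escape to infinity). *Let $\kappa>1$. The process $W_+(D_h)$ has a continuous version on $\overline{\mathbb R^d}$. Almost surely it has a unique maximizer $h_+$, and $0<\|h_+\|<\infty$.*

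**Theorem 3** (Supercritical limit). *Let $\kappa>1$ and $nq_n^{1+1/\kappa}\to\infty$. Then*
$$q_n^{-1/\kappa}\,\widehat\theta\Rightarrow h_+,\qquad q_n^{-(1+\alpha)/\beta}R(\widehat\theta)\Rightarrow Q(h_+).$$
*In particular, $R(\widehat\theta)=o_p(n^{-r_\star})$. For $d=1$,*
$$\Pr(h_+\le y)=\frac2\pi\arcsin\sqrt{F(y)},$$
*where $F$ is the distribution function with density proportional to $\psi(c_0|t|^\kappa)$.*

The law of $h_+$ involves neither the size $b$ nor the exponent $\nu$ of the contrast. By lowering the clip, the regret exponent can be brought arbitrarily close to $(1+\alpha)/(\alpha+\beta)$. When $\alpha<\beta<2$, this exceeds the strict-overlap exponent $(1+\alpha)/(2+\alpha)$. For threshold rules, the clip can be removed.

**Proposition 2** (Unclipped thresholds). *Let $d=1$, $\kappa>1$, and $nq_n^{1+1/\kappa}=O(1)$. Then*
$$\widehat\theta=O_p(n^{-1/(1+\kappa)}),\qquad R(\widehat\theta)=O_p(n^{-(1+\alpha)/(\alpha+\beta)}).$$

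## 5 Analysis of a Displaced Boundary

This section separates the zero of the contrast from the zero of the propensity.

**Definition 3** (Displaced laws). *For $\theta_n\to0$, let $P^{(n)}$ give $(X,A,AY)$ the same law as $P$ does. Its control outcomes, still in $[-1,1]$, are changed so that the contrast equals*
$$b(t,z)\operatorname{sgn}(t-\theta_n^\top z)\,|t-\theta_n^\top z|^\nu$$
*on the strip and is unchanged elsewhere. Write $R_n$ for regret under $P^{(n)}$.*

These laws exist for large $n$ whenever $\sup|\mu_0|<1$. Their oracle rule is $\pi_{\theta_n}$, and they lie in $\mathcal P_{\alpha,\gamma}$ with constants that do not depend on $n$. The number $R_n(0)$ is the cost of placing the boundary at the zero of the propensity. Let $\sigma_n=(P\xi_n^2/n)^{1/2}$, which to first order is the standard error of the average score.

**Theorem 4** (Capture by the propensity zero). *Let $\kappa>1$ and $nq_n^{1+1/\kappa}\to\infty$. Suppose Assumptions 1 and 2 hold, the sample is drawn from $P^{(n)}$, and Assumption 3 holds under $P^{(n)}$.*

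1. *If $R_n(0)=o(\sigma_n)$, then $\widehat\theta/\ell_n\Rightarrow h_+$. If also $\|\theta_n\|/\ell_n\to\infty$, then $R_n(\widehat\theta)/R_n(0)\to1$ in probability.*
2. *If $d=1$ and $R_n(0)/\sigma_n\to\rho\in(0,\infty)$, then*
$$\frac{R_n(\widehat\theta)}{\sigma_n}\Rightarrow\begin{cases}\rho&\text{with probability }2\Phi(-\rho),\\0&\text{otherwise,}\end{cases}$$
*where $\Phi$ is the standard normal distribution function.*

The rule therefore follows the zero of the propensity over displacements up to order $\sigma_n^{1/(1+\nu)}$, which is much larger than $a_n$. Relative to $n^{-r_\star}$, regret at the aligned law is smaller by a factor of order $(a_n/\ell_n)^{1+\nu}$. In part 2 it is larger by a factor of order $(a_n/\ell_n)^{(\kappa-1)/2}$, with probability bounded away from zero.

## 6 Discussion, Limitations, and Open Question

The fast rates do not contradict the minimax lower bound, which concerns expected regret at the worst law. Exact alignment of the two zeros is special. Theorem 4 shows that the attraction persists when alignment is only approximate. A precisely located empirical boundary can thus reflect the logging policy rather than the treatment effect.

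The results describe regret in distribution, and its mean can behave differently. For $d=1$, Theorem 3 gives $\Pr(|h_+|>y)\asymp y^{-(\kappa-1)/2}$. Hence $EQ(h_+)=\infty$ when $\kappa\le3+2\nu$, and by Fatou's lemma mean regret is then of larger order than typical regret.

The approximation in Theorem 2 works on a logarithmic scale and may need very large samples. The analysis also excludes clipping at or above the order $a_n^\kappa$, and nuisance drift of order $s_n$ or larger.

**Open question.** Does Proposition 2 hold for $d\ge2$? Without clipping, the layer of width $\ell_n$ contains only $O_p(1)$ treated units, so the Gaussian projection used to prove Lemma 2 is unavailable.

# Appendices

## A Empirical-Process and Geometric Details

The symbols $C$ and $c_1$ denote positive constants that may change between lines. Every set indexing an empirical or white-noise process below is a Boolean combination of boundedly many half-spaces. These sets therefore lie in one VC class. We use three standard results, writing VW for van der Vaart and Wellner [1996].

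**(E1) Maximal inequality** [VW, Theorem 2.14.1]. For a fixed function $g$,
$$E\sup_\theta|(\mathbb P_n-P)[g\chi_\theta]|\le C\min\{P|g|,\ (Pg^2/n)^{1/2}\}.$$
The first bound is just the triangle inequality.

**(E2) Classes changing with $n$** [VW, Theorem 2.11.22]. Let $\phi_{n,k}=g_n\mathbf 1_{E_{n,k}}$, where $k$ ranges over a compact metric space and the sets lie in a fixed VC class. Suppose that
$$P|g_n|\to0,\qquad Pg_n^2=O(1),\qquad P[g_n^2\mathbf 1\{|g_n|>\epsilon\sqrt n\}]\to0\quad\text{for all }\epsilon>0.$$
Suppose also that $P[\phi_{n,k_n}\phi_{n,k_n'}]\to\Sigma(k,k')$ whenever $(k_n,k_n')\to(k,k')$. Then $\sqrt n(\mathbb P_n-P)\phi_{n,k}$ is asymptotically equicontinuous. It converges weakly in the uniform norm to a continuous centered Gaussian process with covariance $\Sigma$. By compactness, the assumed convergence of second moments is uniform with a continuous limit, which gives the increment condition of the cited theorem.

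**(E3) Maximizers.** Suppose processes converge weakly, uniformly on compact sets, to a continuous process with a unique maximizer. Then every tight sequence of $o_p(1)$-maximizers converges weakly to that maximizer [VW, Theorem 3.2.2].

A continuous Gaussian process on a $\sigma$-compact metric space has at most one maximizer almost surely, provided its increments between distinct points have positive variance [Kim and Pollard, 1990, Lemma 2.6].

We also need two volume bounds.

**Lemma 3** (Thin slabs). *For $\omega\in\mathbb S$ and $0<\epsilon\le1/6$,*
$$\operatorname{vol}\{|\omega^\top z|\le\epsilon\}\le C\epsilon,\qquad\operatorname{vol}\{|\omega^\top z|\le\epsilon\}\le2^d\operatorname{vol}\{2\epsilon\le|\omega^\top z|\le4\epsilon\}.$$

*Proof.* We may assume the slab is nonempty. After changing the sign of $\omega$ if necessary, choose $z_1\in\mathcal Z$ with $\omega^\top z_1=1$. The affine function $\omega^\top z$ then varies by at least $1/2$ on $\mathcal Z$. Its gradient is thus bounded below, so the slab has width at most $C\epsilon$.

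The map $z\mapsto(1-3\epsilon)z+3\epsilon z_1$ sends the slab into $\mathcal Z\cap\{2\epsilon\le\omega^\top z\le4\epsilon\}$. It multiplies volume by $(1-3\epsilon)^{d-1}\ge2^{-d}$. ∎

## B Verification Note

The proofs have not been machine-checked. Apart from (E1)–(E3), they use Dudley's entropy bound, the Cameron–Martin theorem, and classical facts about Brownian motion. They also use the inequality of Gebelein [1941]: for a jointly Gaussian pair, the correlation between functions of the two coordinates is at most the absolute correlation of the pair. From CausalSmith [2026] they use only definitions and the elementary identities for regret and score drift.

## C Proofs of the main results

**Proof of Proposition 1.** Assumption 1 gives $|\tau|\ge c_1\min(|t|,1)^\nu$ and $\min(e,1-e)\ge c_1\min(|t|,1)^\kappa$. Since $f$ is bounded on the strip,
$$P\{|\tau|\le u\}\le Cu^\alpha,\qquad P\{\min(e,1-e)\le p\}\le Cp^{1/\kappa}.$$
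For $p\le c_ou^\gamma$, we have $p^{1/\kappa}=p^{\alpha/\gamma}p^{1/\gamma}\le c_o^{\alpha/\gamma}u^\alpha p^{1/\gamma}$. The remaining conditions of the class are bounded outcomes, positivity, and the zero-effect convention. The last two hold because $P(T=0)=0$.

For $\|\theta\|\le1$, we have $R(\theta)=\int_{D_\theta}fb\,|t|^\nu\,dt\,dz$. Replacing $fb$ by $f_0b_0$ gives $Q(\theta)$. Thus $R\asymp Q$ on the unit ball, and $R/Q\to1$ by uniform continuity. The function $Q$ is continuous, homogeneous of degree $1+\nu$, and positive on $\mathbb S$. Finally, $R$ is bounded and nondecreasing along rays. ∎

For the displaced laws, the same calculations give membership with uniform constants. They also give
$$R_n(\theta)=\{1+o(1)\}\,Q(\theta-\theta_n)\tag{4}$$
uniformly over any shrinking neighborhood of zero.

**Proof of Lemma 1.**

*Step 1: decomposition.* Fix a fold, with empirical measure $\mathbb P'$, and condition on its nuisance estimates. The remainder in (1) is a weighted average over folds of
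$$P[\delta\chi_\theta]+(\mathbb P'-P)[(\Gamma-\xi_n)\chi_\theta].$$
The first term is uniformly $o_p(s_n)$.

By Assumptions 1–3, $1-\widehat e_q\ge\underline c/2$ with probability tending to one. On that event,
$$\Gamma-\xi_n=g'+\eta_ng'',\qquad|g'|\le C,\qquad|g''|\le\frac A{e\vee q_n},$$
where $\eta_n=o_p(1)$ depends only on the estimates. Here $\eta_ng''$ is the treated residual term of $\Gamma$ minus $\xi_n$. The function $\xi_n/2$ satisfies the same bound as $g''$, so each estimate for $g''$ below also applies to $G_n$.

*Step 2: $\kappa<1$.* For $r\ge a_n$, restrict to $\min(\|\theta\|,1)\le r$. By (E1), the expected suprema of the centered processes for $g''$ and $g'$ are at most
$$C(r^{1-\kappa}/n)^{1/2}\le Cs_n(r/a_n)^{1/2}\quad\text{and}\quad C(r/n)^{1/2}=Ca_n^{\kappa/2}s_n(r/a_n)^{1/2}.$$

Partition the parameter space into the ball of radius $a_n$ and the shells $2^{j-1}a_n<\min(\|\theta\|,1)\le2^ja_n$. On shell $j$, we have $s_n+R\ge c_1s_n2^{j(1+\nu)}$. Since $\sum_j2^{j/2}2^{-j(1+\nu)/2}<\infty$, uniformly in $\theta$,
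$$|G_n(\theta)|=O_p(1)\,[s_n\{s_n+R(\theta)\}]^{1/2}.$$
The remainder obeys the same bound with $o_p(1)$, which proves (1). Combining these bounds with $\widehat V(\widehat\theta)-\widehat V(0)\ge-1/n$ and $1/n=o(s_n)$ gives $R(\widehat\theta)=O_p(s_n)$.

*Step 3: $\kappa\ge1$.* The process for $g'$ is uniformly $O_p(n^{-1/2})=o_p(s_n)$. For $g''$, we have
$$E\sup_\theta\big|(\mathbb P'-P)[g''\chi_\theta\mathbf 1\{|T|\le\ell_n\}]\big|\le C(\ell_n^{1-\kappa}/n)^{1/2}.\tag{5}$$
If $\ell_n=n^{-1/(1+\kappa)}$, this is the first bound of (E1), because $P[|g''|\mathbf 1\{|T|\le\ell_n\}]\le C\ell_n$. Otherwise it is the second bound, with second moment at most $C\ell_n^{1+\kappa}/q_n^2=C\ell_n^{1-\kappa}$.

On $|T|>\ell_n$, the second moment is at most $C(1+\int_{\ell_n}^1t^{-\kappa}dt)\le Cns_n^2$. Hence $\sup|G_n|=O_p(s_n)$ and the remainder is uniformly $o_p(s_n)$.

Near-maximality now gives, uniformly in $\theta$,
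$$G_n(\widehat\theta)-R(\widehat\theta)\ge G_n(\theta)-R(\theta)-o_p(s_n).$$
Taking $\theta=0$ bounds the regret. For $\|\theta\|\le a_n$, we have $R(\theta)\le C(a_n^{1-\kappa}/n)^{1/2}=o(s_n)$, which gives (2). ∎

In the applications of (E2) that follow, note that $\chi_\theta=-\operatorname{sgn}(T)\mathbf 1_{D_\theta}$ almost surely and that
$$E[|\xi_n|\mid X]\le2,\qquad E[\xi_n^2\mid X]=\frac{v\,e}{(e\vee q_n)^2}.$$

**Proof of Theorem 1.** Fix $L$. Apply (E2) to the sets $D_{a_nh}$ with $\|h\|\le L$, taking
$$g_n=-\operatorname{sgn}(T)\,\xi_n\mathbf 1\{|T|\le La_n\}/(\sqrt n s_n).$$
Then $P|g_n|\le Ca_n^{(1+\kappa)/2}\to0$. After rescaling $t$ by $a_n$, the covariate marginal of $g_n^2\,dP$ has density at most $C|t|^{-\kappa}$ on $|t|\le L$. By Assumption 2, this density converges pointwise to $w(z)|t|^{-\kappa}$ for $t\neq0$. Dominated convergence gives the second-moment conditions.

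The event $|g_n|>\epsilon\sqrt n$ forces
$$|T/a_n|^\kappa\le \frac{C}{\epsilon ns_na_n^\kappa}=\frac{Ca_n^\nu}{\epsilon}\to0,$$
so the same domination gives the Lindeberg condition. By (1) and Proposition 1,
$$\{\widehat V(a_nh)-\widehat V(0)\}/s_n\Rightarrow W_-(D_h)-Q(h)$$
uniformly on compact sets.

By scaling, $E\sup_{\|h\|\le2^j}|W_-(D_h)|=C2^{j(1-\kappa)/2}$. Markov's inequality and Borel–Cantelli show that the limit tends to $-\infty$ as $\|h\|\to\infty$. It therefore has a maximizer, which is unique by (E3).

Along a ray, $W_-(D_{r\omega})$ is Brownian motion at time $Cr^{1-\kappa}$. By the law of the iterated logarithm, it exceeds $Q(r\omega)$ for some small $r$. Thus $h_-\ne0$.

Lemma 1 makes $\widehat\theta/a_n$ tight. Both limits now follow from (E3) and Proposition 1. ∎

**Proof of Theorem 2.**

*Step 1: logarithmic coordinates.* For $\theta=n^{-u/(1+\nu)}\omega$, let
$$\mathbb H_n(u,\omega)=s_n^{-1}(\mathbb P_n-P)[\xi_n\chi_\theta\mathbf 1\{|T|>\ell_n\}].$$
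By (5), this differs from $G_n(\theta)/s_n$ by $o_p(1)$ uniformly. For large $n$ it vanishes when $u\ge\bar r+1$.

Apply (E2) on $[0,\bar r+1]\times\mathbb S$ with $g_n=-\operatorname{sgn}(T)\xi_n\mathbf 1\{\ell_n<|T|\le1\}/\sqrt{\log n}$. We have $P|g_n|\to0$ and $Pg_n^2=O(1)$. Since $\ell_n\ge n^{-1/2}$, we also have $|g_n|\le C\sqrt{n/\log n}$, which gives the Lindeberg condition.

For the covariance, take indices converging to $(u,\omega)$ and $(u',\omega')$, and fix $z$ with $(\omega^\top z)(\omega'^\top z)\ne0$. If this product is negative, the two $t$-sections are eventually disjoint. If it is positive, they intersect in a one-sided range
$$\ell_n<|t|<n^{-\{\max(u,u')+o(1)\}/(1+\nu)}.$$
The integrand $fve/(e\vee q_n)^2$ is at most $C/|t|$, and it equals $fv/(c|t|)$ for $|t|\ge C\ell_n$. The ranges $\ell_n<|t|<C\ell_n$ and $|t|>\epsilon$ contribute $O(1)$ for each fixed $\epsilon$. By continuity at $t=0$, the integral divided by $\log n$ tends to
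$$w(z)\{\bar r-\max(u,u')\}_+/(1+\nu).$$
Bounded convergence in $z$ gives (3). Hence $\mathbb H_n\Rightarrow\mathbb H$.

*Step 2: uniqueness.* For fixed $\omega$, the process $\mathbb H$ is a multiple of Brownian motion in $\bar r-u$, and it is zero for $u\ge\bar r$. Its maximum over $[1/2,\bar r+1]\times\mathbb S$ is thus positive and is attained only with $u<\bar r$.

Identify indices whose increment has variance zero, and apply (E3). For $u<\bar r$, the variance of $\mathbb H(u,\omega)$ determines $u$. All maximizers therefore share one coordinate $\Xi$.

*Step 3: convergence.* Write $\widehat\theta=n^{-\widehat u/(1+\nu)}\widehat\omega$, with $\widehat u=\infty$ if $\widehat\theta=0$. Since $R(\widehat\theta)=O_p(s_n)$, we have $\widehat u\ge1/2-o_p(1)$. Let $\widetilde u$ be the point of $[1/2,\bar r+1]$ nearest to $\widehat u$.

The ball $\|\theta\|\le a_n$ corresponds to $u\ge1/2$. By (2) and asymptotic equicontinuity,
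$$\mathbb H_n(\widetilde u,\widehat\omega)\ge\sup_{u\ge1/2,\ \omega\in\mathbb S}\mathbb H_n(u,\omega)-o_p(1).$$
Applying (E3) to $\sup_\omega\mathbb H_n(u,\omega)$ gives $\widetilde u\Rightarrow\Xi$. Since $\Xi<\bar r+1$, also $\widehat u\Rightarrow\Xi$. Proposition 1 gives $-\log R(\widehat\theta)/\log n=\widehat u+o_p(1)$.

*Step 4: the limit law.* Adding (3) for $\omega'$ and $-\omega'$ gives a positive multiple of $\{\bar r-\max(u,u')\}_+$. The Cameron–Martin space on $[1/2,\bar r]\times\mathbb S$ therefore contains every continuous piecewise linear function of $u$ that vanishes at $\bar r$.

Choose such a function with its unique maximum at a given interior point. With positive probability, $\mathbb H$ lies within any prescribed uniform distance of it. This proves the support claim.

For $d=1$, the process $y\mapsto\mathbb H(\bar r-|y|,\operatorname{sgn}y)$ is a multiple of two-sided Brownian motion on $|y|\le\bar r-1/2$. By the arcsine law, its maximizer is distributed as $(\bar r-1/2)\cos\pi U$. ∎

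**Proof of Lemma 2.** The measure $m$ is finite, the sets form a VC class, and $h\mapsto\mathbf 1_{D_h}$ is continuous and injective into $L^2(m)$ on $\mathbb R^d$. It remains continuous on $\overline{\mathbb R^d}$. Dudley's bound gives a continuous version, and (E3) gives at most one finite maximizer. Along a ray the process is a time-changed Brownian motion started at zero, so $0$ is not a maximizer.

It remains to find a finite point that beats every point at infinity. We condition on the values at infinity and show that enough randomness is left.

*Step 1: projection.* The density of $m$ is even in $t$, so we may rescale $m$ to make $m(D_{\infty\omega})=1$ for all $\omega$. Let $E(r,\omega)=D_{\infty\omega}\setminus D_{r\omega}$. Its mass is jointly continuous and decreases strictly from $1$ to $0$ in $r$. For $k\ge1$, define $r_k(\omega)$ and $g_{k,\omega}$ by
$$m\{E(r_k(\omega),\omega)\}=4^{-k},\qquad g_{k,\omega}=2^k\mathbf 1_{E(r_k(\omega),\omega)} .$$
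Then $r_k$ is continuous, $r_k(\omega)\to\infty$, and $\langle g_{j,\omega},g_{k,\omega}\rangle=2^{-|j-k|}$ in $L^2(m)$.

Let $\mathsf P$ be the orthogonal projection onto functions of $(\operatorname{sgn}t,z)$. Let $\mathcal F$ be generated by the integrals of such functions against $W_+$. Put
$$N_k(\omega)=W_+(\mathsf Pg_{k,\omega}),\qquad\zeta_k(\omega)=W_+(g_{k,\omega}-\mathsf Pg_{k,\omega}).$$
The family $\zeta$ is independent of $\mathcal F$, and
$$2^k\{W_+(D_{\infty\omega})-W_+(D_{r_k(\omega)\omega})\}=N_k(\omega)+\zeta_k(\omega).\tag{6}$$
The process $W_+(D_{\infty\omega})$ is $\mathcal F$-measurable. Let $\omega^*$ be an $\mathcal F$-measurable maximizer of it. It suffices to show that (6) is negative at $\omega^*$ for some $k$.

*Step 2: increments.* Let $\eta=\|\omega-\omega'\|\le1/36$. By Lemma 3, the region $|\omega^\top z|\le\sqrt\eta$ has $m$-mass at most $C\sqrt\eta$.

For other $z$, the $t$-sections of $E(r,\omega)$ and $E(r,\omega')$ are half-lines in the same direction. The ratio of their endpoints lies within $1\pm\sqrt\eta$. Since the density of $m$ is at most $C/|t|$,
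$$m\{E(r,\omega)\,\triangle\,E(r,\omega')\}\le C\sqrt\eta\qquad\text{for all }r>0.$$
The sets $E(r_k(\omega),\omega')$ and $E(r_k(\omega'),\omega')$ are nested, and this bound shows that their masses differ by at most $C\sqrt\eta$. Therefore
$$\|g_{k,\omega}-g_{k,\omega'}\|_{L^2(m)}\le C2^k\|\omega-\omega'\|^{1/4}.\tag{7}$$
For $\eta>1/36$, this bound is trivial. Hence $N_k$ and $\zeta_k$ have continuous versions, and (6) holds simultaneously for all $k$ and $\omega$.

*Step 3: the projected part is bounded above along a subsequence.* Let $S_J=\sum_{k\le J}N_k$. Projection contracts norms, so
$$\operatorname{Var}S_J(\omega)\le\sum_{j,k\le J}2^{-|j-k|}\le3J.$$
By (7), the $\epsilon$-covering number of $\mathbb S$ in the canonical metric of $S_J$ is at most $(C2^J/\epsilon)^{4d}$ for $\epsilon\le2\sqrt{3J}$. Dudley's bound gives
$$E\sup_\omega|S_J(\omega)|\le C\sqrt J+C\int_0^{2\sqrt{3J}}\sqrt{\log(C2^J/\epsilon)}\,d\epsilon\le CJ.$$
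By Fatou's lemma, $\liminf_JJ^{-1}\sup_\omega|S_J(\omega)|<\infty$ almost surely. If $N_k(\omega^*)$ tended to $+\infty$, so would its averages. Thus
$$\liminf_kN_k(\omega^*)<\infty\quad\text{almost surely}.\tag{8}$$

*Step 4: the residual part is nondegenerate.* Fix $\omega$, and take $k$ so large that $\epsilon=1/r_k(\omega)\le1/6$. Let $M(z)$ be the integral of the density of $m$ over $t>0$. Let $p(z)$ be the fraction of that integral lying above $t=|\omega^\top z|/\epsilon$. Then $\mathsf Pg_{k,\omega}=2^kp\,\mathbf 1_{D_{\infty\omega}}$, so
$$\operatorname{Var}\zeta_k(\omega)=\frac{\int Mp(1-p)\,dz}{\int Mp\,dz}.$$

The density of $m$ is comparable to $\min(|t|^\kappa,|t|^{-\kappa})$, uniformly in $z$. Consequently:

- $M\asymp1$;
- $1-p\ge c_1$ where $|\omega^\top z|>\epsilon$;
- $p\ge c_1$ where $|\omega^\top z|\le4\epsilon$.

The second bound of Lemma 3 now gives
$$\int_{|\omega^\top z|\le\epsilon}Mp\,dz\le C\int_{|\omega^\top z|>\epsilon}Mp\,dz.$$
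It follows that $\operatorname{Var}\zeta_k(\omega)\ge c_1$.

Also, $|g_{j,\omega}-\mathsf Pg_{j,\omega}|\le2^j$ and $\int g_{k,\omega}\,dm=2^{-k}$. For $j<k$, this gives
$$|\operatorname{Cov}\{\zeta_j(\omega),\zeta_k(\omega)\}|=|\langle g_{j,\omega}-\mathsf Pg_{j,\omega},g_{k,\omega}\rangle|\le2^{j-k}.$$

*Step 5: conclusion.* Condition on $\mathcal F$, which fixes $\omega^*$ and all the $N_k$. By (8), there are a finite $L>0$ and infinitely many $k$ such that $N_k(\omega^*)\le L$ and Step 4 applies.

For these $k$, the events $\{\zeta_k(\omega^*)<-L\}$ have conditional probabilities bounded away from zero. By Gebelein's inequality, their indicators have covariances at most $C2^{-|j-k|}$. Among the first $J$ such events, the number that occur has mean of order $J$ and variance $O(J)$. By Chebyshev's inequality, at least one occurs almost surely. For that $k$, expression (6) is negative at $\omega^*$. ∎

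**Proof of Theorem 3.** Here $\ell_n=q_n^{1/\kappa}$ for large $n$. Apply (E2) to the sets $D_{\ell_nh}$, $h\in\overline{\mathbb R^d}$, with $g_n=-\operatorname{sgn}(T)\xi_n/(\sqrt ns_n)$. We have $P|g_n|\to0$ and
$$|g_n|/\sqrt n\le2(n\ell_n^{1+\kappa})^{-1/2}\to0.$$

After rescaling $t$ by $\ell_n$, the covariate marginal of $g_n^2\,dP$ has density
$$(fv)(\ell_nt,z)\,\psi\big(c(\ell_nt,z)|t|^\kappa\big),\qquad|t|\le1/\ell_n .$$
Its remaining mass is $O(\ell_n^{\kappa-1})$. The density is at most $C\min(1,|t|^{-\kappa})$, so these measures converge to $m$ in total variation. Hence
$$G_n(\ell_nh)/s_n\Rightarrow W_+(D_h)\quad\text{uniformly on }\overline{\mathbb R^d}.\tag{9}$$

Since $a_n/\ell_n\to\infty$, inequality (2) and asymptotic equicontinuity make $\widehat\theta/\ell_n$ an $o_p(1)$-maximizer of the left side on this compact space. Lemma 2 and (E3) give $\widehat\theta/\ell_n\Rightarrow h_+$. The convergence holds in $\mathbb R^d$ because $h_+$ is finite. Proposition 1 gives the regret limit, since $(1+\nu)/\kappa=(1+\alpha)/\beta$.

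For $d=1$, the limit in (9) has the law of
$$m(\mathbb R)^{1/2}\{B(F(h))-B(1/2)\},$$
with $B$ standard Brownian motion on $[0,1]$. Thus $F(h_+)$ follows the arcsine law. ∎

**Proof of Proposition 2.** Here $\ell_n\asymp n^{-1/(1+\kappa)}$. Choose deterministic $\eta_n\to0$ such that the error in (2) is at most $\eta_ns_n$ with probability tending to one.

Suppose $\widehat\theta/\ell_n$ is not tight. Along a subsequence there are then $L_n\to\infty$ for which $\Pr(\widehat\theta>L_n\ell_n)$ or $\Pr(\widehat\theta<-L_n\ell_n)$ stays bounded away from zero. The two cases are symmetric, so consider the first.

Choose $H_n\to\infty$ so slowly that
$$H_n=o(L_n),\qquad\ell_n':=H_n\ell_n=o(a_n),\qquad\eta_nH_n^{(\kappa-1)/2}\to0.$$
Put $s_n'=\{(\ell_n')^{1-\kappa}/n\}^{1/2}$, so that $\eta_ns_n=o(s_n')$. Define
$$\Lambda_n(y)=(\mathbb P_n-P)[\xi_n\mathbf 1\{T\ge\ell_n'y\}]/s_n',\qquad y\in[1,\infty].$$

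We have $q_n=o\{(\ell_n')^\kappa\}$ and $n(\ell_n')^{1+\kappa}\to\infty$. The calculation for (9) therefore applies on $T\ge\ell_n'$, with limiting density $wt^{-\kappa}$ on $t\ge1$. It gives
$$\Lambda_n(y)\Rightarrow B\{wy^{1-\kappa}/(\kappa-1)\}\quad\text{uniformly on }[1,\infty].$$
This limit is continuous, vanishes at $y=\infty$, and has a strictly positive maximum. Hence $\sup_{y\ge L_n/H_n}\Lambda_n(y)=o_p(1)$, while $\sup_{y\le a_n/\ell_n'}\Lambda_n(y)$ has a strictly positive weak limit.

The processes $\Lambda_n(y)$ and $G_n(\ell_n'y)/s_n'$ differ by a term that does not depend on $y$. So (2) forces $\Pr(\widehat\theta>L_n\ell_n)\to0$, a contradiction. Proposition 1 gives the regret bound. ∎

**Proof of Theorem 4.** The law of $G_n$ is unchanged, because $\xi_n$ is a function of $(X,A,AY)$. The proof of Theorem 3 shows that $\sigma_n^2/s_n^2$ tends to the total mass of $m$. The remainder bounds in Steps 1 and 3 of the proof of Lemma 1 do not involve the contrast. Hence
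$$(G_n-R_n)(\widehat\theta)\ge\sup_\theta(G_n-R_n)(\theta)-o_p(\sigma_n).\tag{10}$$

*Part 1.* By (4), on $\|\theta\|\le a_n$ we have
$$R_n(\theta)\le C(a_n+\|\theta_n\|)^{1+\nu}=o(s_n).$$
Since $R_n\ge0$, inequality (10) implies (2). The proof of Theorem 3 then gives $\widehat\theta/\ell_n\Rightarrow h_+$. If $\|\theta_n\|/\ell_n\to\infty$, then $\widehat\theta=o_p(\|\theta_n\|)$, and (4) gives the regret ratio.

*Part 2.* By symmetry and a subsequence argument, we may take $\theta_n>0$. By (4), $\theta_n\asymp\sigma_n^{1/(1+\nu)}$, so $\theta_n/a_n\to\infty$. Split the line into three zones:
$$\theta<-a_n,\qquad|\theta|\le a_n,\qquad\theta>a_n.$$
On the middle zone, $R_n/\sigma_n\to\rho$ uniformly. The infimum of $R_n/\sigma_n$ tends to $\rho$ on the left zone and is zero on the right zone. By (9), the oscillation of $G_n/\sigma_n$ on each outer zone is $o_p(1)$.

The suprema of $(G_n-R_n)/\sigma_n$ over the three zones therefore converge jointly. Apart from the common term $-B(1/2)$, their limits are
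$$B(0)-\rho,\qquad\max_{[0,1]}B-\rho,\qquad B(1).$$
The second exceeds the first almost surely. By time reversal and reflection, $\max B-B(1)$ is distributed as the absolute value of a standard normal variable. So the second exceeds the third with probability $2\Phi(-\rho)$, and ties have probability zero.

By (10), $\widehat\theta$ lies in the middle zone with limiting probability $2\Phi(-\rho)$. There $R_n(\widehat\theta)/\sigma_n\to\rho$. With the remaining limiting probability it lies in the right zone. Comparing it with $\theta_n$ in (10) then gives $R_n(\widehat\theta)=o_p(\sigma_n)$. ∎
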